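# Fractal Limits of Stationary Points in Sample Average Approximation of Stochastic Programs with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For programs with second order dominance constraints on a compact interval of thresholds, Sun and Xu gave conditions under which the stationary points of the sample average approximation (SAA) cluster only at true stationary points. We determine the limit of the SAA stationary set near a compact manifold of true stationary points of dimension $k\ge1$, lying in the interior of the decision set. We assume smooth data, a continuous compactly supported density, rank conditions on the noise, finitely many regular active thresholds, and nondegeneracy across the manifold. The limit in distribution is a random set of Hausdorff dimension $k/2$, namely the critical set of a Gaussian field. The strict local minimizers of the SAA problem have the same limit. With $N$ samples their number is at least of order $N^{k/2}$, even if the manifold contains no true local minimizer. When the data are polynomial in the decision, the normalized counting measure of the nondegenerate stationary points of each Morse index converges to a weighted local time.

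**Key words.** Second order dominance, stationary points, sample average approximation, local time, Hausdorff dimension

**AMS subject classification:** 90C15, 90C34, 60F05, 60G60

## 1 Introduction

Let $\xi$ be a random vector in $\mathbb R^q$, and let $H(z,\xi)$ and $G(z,\xi)$ be the cost and the outcome of a decision $z$ in a closed convex set $Z_0\subset\mathbb R^n$. Dentcheva and Ruszczyński [5] proposed requiring the outcome to dominate a benchmark $Y(\xi)$ in the second order. With thresholds confined to a compact interval, this gives the *true problem*

$$\min_{z\in Z_0}\ h(z):=\mathbb E[H(z,\xi)]\quad\text{s.t.}\quad f(z,\eta):=\mathbb E[F(z,\eta,\xi)]\le0\quad\forall\eta\in[a,b],\tag{1.1}$$

where $F(z,\eta,\xi)=(\eta-G(z,\xi))_+-(\eta-Y(\xi))_+$. Averaging over an i.i.d. sample $\xi^1,\dots,\xi^N$ in place of taking expectations gives the *SAA problem*

$$\min_{z\in Z_0}\ h_N(z)\quad\text{s.t.}\quad f_N(z,\eta)\le0\quad\forall\eta\in[a,b].\tag{1.2}$$

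A feasible point $z\in\operatorname{int}Z_0$ of (1.2) is *stationary* if some finite positive measure $\mu$ on the active thresholds satisfies

$$0\in\nabla h_N(z)+\int_a^b\partial_zf_N(z,\eta)\,\mu(d\eta),\tag{1.3}$$

where $\partial_z$ is the Clarke subdifferential. The definition for (1.1) is the same.

Hu, Homem-de-Mello and Mehrotra [8] studied the convergence of optimal values and solutions, and Dentcheva and Römisch [4] obtained a limit theorem for optimal values. Sun and Xu [17] turned to stationary points, which are what a local method delivers on a nonconvex problem. They showed that these approach the true stationary set almost surely and with exponentially small failure probability. Later work on nonsmooth SAA gives graphical convergence of subdifferentials [3] and uniform convergence under structural conditions [15, 18].

Such results do not say which part of the true stationary set is approached, by how many points, or by points of what kind. For smooth integrands and isolated nondegenerate stationary points, the correspondence is one-to-one and preserves the Morse index [12]. Problem (1.1) can depart from that setting in both respects. Its integrand has kinks, and its constraint sees only the *distribution* of the outcome, so stationary points may come in continua. Suppose, for instance, that $G$ and $H$ are functions of a portfolio return $U+z^TV$ with $(U,V)$ elliptically distributed. Then $h$ and $f$ depend on $z$ only through the mean and variance of the return, whose typical joint level sets are ellipsoids of dimension $n-2$. A sample breaks this symmetry.

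We answer the three questions near a compact $k$-dimensional manifold $M\subset\operatorname{int}Z_0$ of true stationary points, $k\ge1$. Under the smoothness and nondegeneracy conditions in Assumptions 2.1 and 2.2, Theorem 5.1 shows the following.

- The SAA stationary set near $M$ converges in distribution to a random compact subset of $M$ of Hausdorff dimension exactly $k/2$.
- The strict local minimizers of (1.2) near $M$ have the same limit, and their number is at least of order $N^{k/2}$. This holds even if $M$ consists of strict saddle points.
- If $G$ and $H$ are polynomial in $z$, the counting measure of the nondegenerate stationary points of each index, divided by $N^{k/2}$, converges to a weighted local time on the limit set.

The closest recent work is that of Wang, Díaz and Jiang [20], who use Kac–Rice formulas in showing that a nonsmooth sample average need not inherit a benign landscape from its expectation. Spurious sample minimizers are therefore not new in themselves. To our knowledge, the limit set, its dimension and the limit law for the counts are new.

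Several ingredients have precedents. A Gaussian process on the true solution set appears in Shapiro's limit theorem for optimal values [16]. Local times describe the crossings of the one-dimensional empirical process [9], and Poisson limits at scale $1/N$ occur in quantile regression [10]. We use the Fourier proof of the local limit theorem [1, Chapter 10] and the second moment and nondeterminism methods for local times [7, 13]. The main new steps are a two-point estimate for the Karush–Kuhn–Tucker (KKT) residual at all scales (Lemma 4.3), and a proof that the local time charges every part of the limit set (Theorem 3.1).

Section 2 analyzes the optimality conditions, and Section 3 constructs the limit set. Section 4 studies (1.2) at scale $1/N$. Section 5 contains the main theorem and an example.

## 2 Optimality conditions

### 2.1 Notation and preliminaries

The letters $c,C$ denote positive constants that do not depend on $N$ or on the points considered. We write $G^i(z)=G(z,\xi^i)$, $Y^i=Y(\xi^i)$ and

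$$\mathbb G_N\varphi=N^{-1/2}\sum_{i=1}^N\big(\varphi(\xi^i)-\mathbb E\varphi(\xi)\big).$$

The centered Gaussian process with the same covariance is denoted by $\mathbb G$. Convergence in distribution, written $\Rightarrow$, is understood as in [19], with outer probabilities where needed.

**Lemma 2.1** *Let $U_1,\dots,U_N\in\mathbb R^p$ be i.i.d. and bounded by a fixed constant, with mean $\bar u$ and covariance $\Sigma$. Put $\Sigma_N=I+N\Sigma$. For $t\ge1$,*

$$\sup_xP\Big(\Big|\sum U_i-x\Big|\le t\Big)\le\frac{Ct^p}{\sqrt{\det\Sigma_N}},\qquad P\Big(\Big|\sum U_i\Big|\le t\Big)\le\frac{C_t\exp(-c|\Sigma_N^{-1/2}N\bar u|)}{\sqrt{\det\Sigma_N}}.$$

**Proof.** Symmetrization gives $|\mathbb Ee^{\mathrm i\omega^TU_1}|\le e^{-\omega^T\Sigma\omega/4}$ for $|\omega|\le c$. Esseen's inequality [6] bounds the probability of any unit ball by $C\int_{|\omega|\le c}|\mathbb Ee^{\mathrm i\omega^TU_1}|^Nd\omega$. This proves the first bound.

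On the second event, $|\Sigma_N^{-1/2}\sum(U_i-\bar u)|\ge|\Sigma_N^{-1/2}N\bar u|-t$. Split the sample into two halves. One half accounts for at least half of this deviation. Its normalized summands are bounded and have total covariance at most $I$, so Bernstein's inequality gives the exponential factor. Conditionally on that half, apply the first bound to the other. ∎

### 2.2 True problem

Fix a compact $C^2$ submanifold $M\subset\operatorname{int}Z_0$ without boundary, of dimension $k\ge1$. Fix also $m\ge1$ and $C^2$ functions $\lambda_j>0$ and $\eta_1<\dots<\eta_m$ on $M$. For $j$ in a set $J\subset\{1,\dots,m\}$, the function $\eta_j$ takes values in $(a,b)$. For $j\notin J$, it is identically $a$ or identically $b$. The subsets $\{G(z,\cdot)=\eta_j(z)\}$ and $\{Y=\eta_j(z)\}$ of the support of $\xi$ are called the *kink surfaces* at $z$.

**Assumption 2.1** *The functions $G,H,Y$ are $C^2$, and $\xi$ has a continuous density with compact support. For all $z\in M$ and all $j,l$:*

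*(a) on $\{G(z,\cdot)=\eta_j(z)\}$ the map $\xi\mapsto(G,\nabla_zG)$ has rank $n+1$, and the density of $\xi$ is positive somewhere on this surface;*

*(b) $\nabla Y\ne0$ on $\{Y=\eta_l(z)\}$, and $\nabla Y$ and $\nabla_\xi G$ are linearly independent where the two surfaces meet;*

*(c) $\nabla_zH(z,\xi)$ has a nonsingular covariance matrix.*

Part (a) strengthens the condition $\nabla_\xi G\ne0$ of [17, Lemma 4.1]. Its rank requirement holds for $G=U+z^TV$ when $U$ and $V$ are components of $\xi$.

By the coarea formula, $(G,\nabla_zG)$ and $Y$ have continuous densities near the relevant thresholds, depending continuously on $z$, and $f$ is $C^2$ near each $(z,\eta_j(z))$. Let $g_j>0$ and $y_j$ be the densities of $G$ and $Y$ at $\eta_j$, so that $\partial_\eta^2f=g_j-y_j$. Let $\pi_j$ be the conditional law of $\nabla_zG$ given $G=\eta_j$. It is absolutely continuous.

Collect the unknowns in $\theta=(z,\lambda,(\eta_j)_{j\in J})\in\mathbb R^D$, where $D=n+m+|J|$. The remaining thresholds stay at their endpoints. Define $W(\theta)=(W^z,W^\lambda,W^\eta)$, a function of $\xi$, by

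$$W^z=\nabla_zH-\sum_j\lambda_j\mathbf 1\{G<\eta_j\}\nabla_zG,\qquad W_j^\lambda=F(z,\eta_j,\xi),$$

$$W_j^\eta=\mathbf 1\{G<\eta_j\}-\mathbf 1\{Y<\eta_j\}\quad(j\in J).$$

Put $R(\theta)=\mathbb EW(\theta)$ and $S_N(\theta)=\sum_iW(\theta,\xi^i)$. The points $\theta(z)=(z,\lambda(z),(\eta_j(z))_{j\in J})$, $z\in M$, form a manifold $\mathcal M$.

**Assumption 2.2** *For every $z\in M$:*

*(a) $z$ is stationary for (1.1) with multiplier $\sum_j\lambda_j(z)\delta_{\eta_j(z)}$, no other threshold is active, and the vectors $\nabla_zf(z,\eta_j(z))$ are linearly independent;*

*(b) $\partial^2_\eta f(z,\eta_j(z))<0$ for $j\in J$, and $\partial_\eta f(z,\eta_j(z))\ne0$ for $j\notin J$;*

*(c) the Jacobian $R'(\theta(z))$ has rank $D-k$.*

Since $R=0$ on $\mathcal M$, part (c) says that $\ker R'$ is exactly the tangent space of $\mathcal M$. This is the Morse–Bott condition. It does not prescribe the sign of the curvature across $M$.

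Choose small constants $\epsilon,c_1>0$, then a small $\delta_1$, and then a closed tube $\Theta$ around $\mathcal M$ whose radius is much smaller than $\delta_1$. Call $\theta,\theta'$ *close* if $|\theta-\theta'|\le\delta_1$, and call $z,z'\in M$ close if $\theta(z),\theta(z')$ are. On $\Theta$ the function $W$ is bounded, and

$$\mathbb E\sup_{\theta'\in\Theta,\,|\theta'-\theta|\le u}|W(\theta')-W(\theta)|\le Cu,\tag{2.4}$$

$$|R(\theta)|\ge c\,d(\theta,\mathcal M),\qquad\partial_\eta^2f(z,\eta_j)\le-2\epsilon\quad(j\in J),\tag{2.5}$$

$$|R(\theta')-R(\theta)|\ge2\epsilon|\theta'-\theta|\quad\text{for close pairs with }|z'-z|<c_1|\theta'-\theta|.\tag{2.6}$$

Here (2.4) follows from the bounded densities, and (2.6) holds because every nonzero vector in $\ker R'$ has a nonzero $z$-component. By (2.4) the class $\{W(\theta):\theta\in\Theta\}$ has polynomial bracketing numbers. Hence $\mathbb G_NW\Rightarrow\mathbb GW$ in the supremum norm on $\Theta$, and the limit is continuous [19, Theorem 2.5.6].

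**Lemma 2.2** *If $\delta_1$ and $\Theta$ are small enough, the following hold.*

*(i) Let $z\ne z'$ be close points of $M$. Their kink surfaces are pairwise transversal, except that two level surfaces of $Y$ may coincide. If $\omega^TW(\theta(z))+\omega'^TW(\theta(z'))$ is a.s. constant modulo $2\pi$, then the $z$- and $\lambda$-components of $\omega,\omega'$ vanish and their $\eta$-components lie in $2\pi\mathbb Z$.*

*(ii) Let $\theta,\theta'\in\Theta$ be close, $r=|\theta'-\theta|>0$, $|z'-z|\ge c_1r$ and $\Delta=W(\theta')-W(\theta)$. The covariance of*

$$\big(W(\theta),\ r^{-1}\Delta^\lambda,\ r^{-1/2}\Delta^z,\ r^{-1/2}\Delta^\eta\big)$$

*lies between $cI$ and $CI$. The same is true of the covariance of $W(\theta)$ for every $\theta\in\Theta$.*

**Proof.** Part (i). We have $\nabla_\xi G(z',\xi)-\nabla_\xi G(z,\xi)=\nabla_\xi[\nabla_zG^T(z'-z)]+o(|z'-z|)$. Transversality thus follows from Assumption 2.1(a), (b) and compactness.

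For each $j$ we can therefore choose a ball of positive density that is centered on $\{G(z,\cdot)=\eta_j(z)\}$ and meets no other kink surface. On the two sides of the surface, the given combination agrees with two $C^1$ functions whose difference is

$$-\lambda_j(\omega^z)^T\nabla_zG+\omega^\lambda_j(\eta_j-G)+\omega_j^\eta .$$

(Terms with an $\eta$-component are absent for $j\notin J$.) Each function is locally constant on its side. On the surface, the difference therefore has zero gradient and takes values in $2\pi\mathbb Z$. The rank condition gives $\omega^z=0$ and $\omega_j^\lambda=0$, and then $\omega_j^\eta\in2\pi\mathbb Z$. The same argument applies to $\omega'$.

Part (ii). The upper bound follows from (2.4) and the Lipschitz continuity of $F$. The last assertion follows from (i) and continuity. For the remaining lower bound it suffices, by compactness, to consider sequences with $\theta\to\theta(z)$, $r\to0$ and $(\theta'-\theta)/r\to e$, where $e^z\ne0$.

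The vector $r^{-1/2}(\Delta^z,\Delta^\eta)$ tends to zero in $L^1$, so it is asymptotically uncorrelated with the other components, which are bounded. The event that exactly one $G-\eta_j$ changes sign, and no $Y-\eta_l$ does, contributes in the limit

$$\sum_jg_j\int|d^Te^z-e_j^\eta|\,(-\lambda_jd,\mathbf e_j)(-\lambda_jd,\mathbf e_j)^T\,\pi_j(\mathrm dd)$$

to its second moment matrix. Here $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^J$, or zero if $j\notin J$. This matrix is positive definite because each $\pi_j$ has a density.

Next, $r^{-1}\Delta_j^\lambda\to\nabla_zF^Te^z+\partial_\eta F\,e_j^\eta$ boundedly and a.s., with derivatives taken at $(z,\eta_j)$. Suppose that a combination of $W$ and these limits, with coefficients $\omega$ and $\alpha_j$, is constant. The argument of (i) gives

$$\lambda_j\omega^z+\alpha_je^z=0,\qquad\omega_j^\lambda=0,\qquad\omega_j^\eta+\alpha_je_j^\eta=0.$$

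The combination then equals $(\omega^z)^T\nabla_zH$. Assumption 2.1(c) yields $\omega^z=0$, and so all coefficients vanish. ∎

### 2.3 SAA problem

Take $\delta$ much smaller than the radius of $\Theta$, then $\delta'$ much smaller than $\delta$, and put $\mathcal U=\{z:d(z,M)\le\delta'\}$. For $z\in\mathcal U$ with nearest point $\bar z\in M$, let $I_j=[a,b]\cap[\eta_j(\bar z)-\delta,\eta_j(\bar z)+\delta]$.

Let $E_N$ be the event that, for all $z\in\mathcal U$, the following are within $\delta'$ of their true counterparts: $\nabla h_N$, the values of $f_N$, and, for $\eta\in\bigcup I_j$, all $z$-subgradients and one-sided $\eta$-derivatives of $f_N$. Finite bracketing and Hoeffding's inequality give $P(E_N^c)\le Ce^{-cN}$.

On $E_N$, the function $f_N(z,\cdot)$ is negative outside the relative interior of $\bigcup I_j$ in $[a,b]$. For $j\notin J$, it strictly decreases on $I_j$ away from the endpoint $\eta_j$. Moreover, linear independence shows that a multiplier in (1.3) satisfies $|\mu(I_j)-\lambda_j(\bar z)|\le C\delta$. To a stationary point $z\in\mathcal U$ with multiplier $\mu$ we attach the *anchor*

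$$\hat\theta=\big(z,(\mu(I_j))_j,(\hat\eta_j)_{j\in J}\big),$$

where $\hat\eta_j$ is the smallest active threshold in $I_j$. Anchors lie well inside $\Theta$.

We next write (1.3) as a smooth system. Let $j\in J$. The function $Nf_N(z,\cdot)$ has integer slopes, which jump by $+1$ at each $G^i(z)$ and by $-1$ at each $Y^i$. The values $Y^i$ near the thresholds are a.s. distinct. At a maximizer the left and right slopes are therefore $(1,0)$, $(0,0)$ or $(0,-1)$. It follows that the active set in $I_j$ is a union of closed gaps between consecutive values $Y^i$, and that no $G^i(z)$ lies inside an active gap.

Suppose there are $n_j+1$ active gaps. For $1\le l\le n_j$, let the *block* $\mathcal B_{jl}$ index the values $G^i(z)$ between the $l$th and the next active gap. Equally many values $Y^i$ lie there, and we call their sum $Y_{jl}$. For $j\notin J$, the blocks are the singletons $\{i\}$ with $G^i(z)=\eta_j$, and $Y_{jl}=\eta_j$. In both cases put $\mathcal A_j=\{i:G^i(z)<\hat\eta_j\}$.

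The active gaps and these index sets form the *pattern* of $z$. Given the pattern, stationarity reads

$$N\nabla h_N(z)=\sum_j\lambda_j\Big(\sum_{i\in\mathcal A_j}\nabla G^i(z)+\sum_l\tau_{jl}\sum_{i\in\mathcal B_{jl}}\nabla G^i(z)\Big),\tag{2.7}$$

$$\sum_{i\in\mathcal A_j}(\hat\eta_j-G^i(z))=\sum_i(\hat\eta_j-Y^i)_+,\qquad\sum_{i\in\mathcal B_{jl}}G^i(z)=Y_{jl}.\tag{2.8}$$

Here $1\ge\tau_{j1}\ge\dots\ge\tau_{jn_j}\ge0$ for $j\in J$, and $\tau_{jl}\in[0,1]$ for $j\notin J$.

This is a square system in $(z,\lambda,\tau)$. We call $z$ *nondegenerate* if the Jacobian of the system is nonsingular and all inequalities on $\tau$ are strict. Its anchor is then unique. Its *index* is the number of negative eigenvalues of the Lagrangian Hessian in (2.7), restricted to the tangent space of the equations (2.8).

A nondegenerate point of index $0$ is a strict local minimizer. Indeed, every feasible point satisfies the smooth inequalities $\sum_{i\in\mathcal A}(\eta-G^i)\le\sum_i(\eta-Y^i)_+$ for all $\mathcal A$ and $\eta\in[a,b]$. Equation (2.7) is a KKT condition for finitely many active ones. Their multipliers are positive, and their gradients span the same space as those of (2.8). The usual second order sufficient condition applies.

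To localize, let $\Lambda=\Lambda_N(\theta)$ be the least $t\ge1$ such that

$$|S_N(\theta')-S_N(\theta)-N(R(\theta')-R(\theta))|\le t+\epsilon N|\theta'-\theta|\quad\forall\theta'\in\Theta,\tag{2.9}$$

and such that, for every $u\ge0$, at most $t+C_0Nu$ samples have $G^i(z)$ or $Y^i$ within $u$ of some $\eta_j$. Here $C_0$ is a large constant. Related increment bounds for convex problems are given in [2].

**Lemma 2.3** *Uniformly in $\theta\in\Theta$, we have $P(\Lambda>t)\le Ce^{-ct}$, and for all $p,K\ge1$,*

$$\mathbb E\big[\Lambda^p\mathbf 1\{|S_N(\theta)|\le K\Lambda^p\}\big]\le C_{p,K}N^{-D/2}(1+\sqrt N|R(\theta)|)^{-p}.$$

**Proof.** Cover the ball of radius $u$ about $\theta$ by a bounded number of balls of radius $\epsilon'u$, where $\epsilon'\ll\epsilon$. Apply Bernstein's inequality to the increments of $W$ at their centers and to the envelopes in (2.4). With probability at least $1-Ce^{-cNu}$, the left side of (2.9) is at most $\epsilon Nu/2$ on the whole ball. Summing over $u=2^it/N$, $i\ge0$, gives the tail bound for (2.9). The counting condition is treated in the same way.

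Let $T=\Lambda+N^{-1/2}|S_N-NR|$, and let $T',T''$ be the same quantities for the two halves of the sample. They have exponential tails, and $T\le T'+T''$. By symmetry suppose that $T''\le T'\in[i,i+1)$. On the event in the lemma, $1+\sqrt N|R|\le Ci^p$ and $|S_N|\le Ci^p$. Given the first half, the last inequality has probability at most $Ci^{pD}N^{-D/2}$ by Lemma 2.1. Summing over $i$ completes the proof. ∎

We count anchors in the cube $\theta+N^{-1}[0,1)^D$. Let $\chi_N(\theta)$ be zero off $E_N$. On $E_N$, let it be one of the following:

- **(A)** the indicator that the cube contains an anchor;
- **(B)** the indicator that it contains the anchor of a nondegenerate point of index $0$;
- **(C$_i$)** the number of nondegenerate points of index $i$ anchored in it.

Type (C$_i$) is used only when $G$ and $H$ are polynomials in $z$ of bounded degree.

The *window problem* keeps only the constraints with $|\eta-\eta_j|\le L/N$ for $j\in J$, and with $\eta=\eta_j$ for $j\notin J$. Form the same count for this problem, discarding points at which an end of a window is active. Truncate it at $L$ and multiply by $\mathbf 1\{|S_N(\theta)|\le L\}$. Call the result $\chi_N^L(\theta)$.

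**Lemma 2.4** *There are constants $C,p_0$ such that $\bar\Lambda=C\Lambda^{p_0}$ has the following properties.*

*(i) $\chi_N(\theta)\le\bar\Lambda\,\mathbf 1\{|S_N(\theta)|\le\bar\Lambda\}$, and $|S_N(\hat\theta)|\le\bar\Lambda$ for every anchor $\hat\theta$ in the cube.*

*(ii) Fix $L$ and let $N$ be large. On $E_N$, if $d(\theta,\mathcal M)\le\delta'/2$ and $\bar\Lambda\le L$, then $\chi_N(\theta)=\chi_N^L(\theta)$.*

**Proof.** Let $\hat\theta$, with decision $\hat z$, be an anchor of either problem in the cube, and let $j\in J$. The left slope of $Nf_N(\hat z,\cdot)$ at $\hat\eta_j$ is $S_{N,j}^\eta(\hat\theta)=1$. Apply (2.9) and (2.5) while varying $\hat\eta_j$ in $I_j$. They show that $f_N(\hat z,\cdot)$ strictly decreases away from $\hat\eta_j$ beyond distance $C\Lambda/N$. Thus all active thresholds are within that distance. Under the conditions of (ii), the two problems consequently have the same anchors in the cube, with the same patterns.

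We have $S_N^\lambda(\hat\theta)=0$. By (2.7), only samples in blocks contribute to $S_N^z(\hat\theta)$, and there are at most $C\Lambda$ of them. Hence $|S_N(\hat\theta)|\le C\Lambda$, and (2.9) gives $|S_N(\theta)|\le C\Lambda$.

It remains to bound (C$_i$). A nondegenerate pattern is determined by at most $n$ active gaps, chosen among $O(\Lambda)$, and by the signs of $O(\Lambda^2)$ polynomials $G^i-Y^{i'}$ and $G^i-\eta_j$. A family of $s$ polynomials of bounded degree in $n$ variables realizes $O(s^n)$ sign vectors [14]. By Bézout's theorem, each pattern has a bounded number of nonsingular solutions. So the count is polynomial in $\Lambda$, and both assertions follow. ∎

## 3 The limit set

Let $\mathscr L(\theta,\xi)=H(z,\xi)+\sum_j\lambda_jF(z,\eta_j,\xi)$. Away from the kinks, $\nabla_\theta\mathscr L=\mathsf EW$ with $\mathsf E=\operatorname{diag}(I_{n+m},(\lambda_j)_{j\in J})$. Let $P_z=(d\theta(z))^T\mathsf E$, a linear map of $\mathbb R^D$ onto the tangent space $T_zM$. On $\mathcal M$, the matrix $\mathsf ER'$ is the Hessian of $\mathbb E\mathscr L$ and hence symmetric. Assumption 2.2(c) therefore gives

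$$\ker P_z=\operatorname{range}R'(\theta(z)).\tag{3.10}$$

Define

$$\zeta(z)=\mathbb G\mathscr L(\theta(z)),\qquad X(z)=P_z\mathbb GW(\theta(z)),\qquad\mathcal Z=\{z\in M:X(z)=0\}.$$

By (2.4), $\mathbb E|X(z)-X(z')|^2\le C|z-z'|$. Thus $X$ is Hölder continuous of every order below $1/2$. The increment of $\mathscr L(\theta(z),\xi)$ along a smooth path in $M$ is the line integral of $P_zW$. Applying $\mathbb G$ shows that $\zeta$ is $C^1$ with gradient $X$. So $\mathcal Z$ is the critical set of $\zeta$, and it is nonempty because $M$ is compact.

Let $p_z$ and $p_{z,z'}$ be the densities at zero of $X(z)$ and $(X(z),X(z'))$. For close points and tangent vectors $\alpha,\alpha'$, Lemma 2.2(ii) gives

$$\operatorname{Var}\big(\alpha^TX(z)+\alpha'^TX(z')\big)\ge c\big(|\alpha+\alpha'|^2+|z-z'||\alpha'|^2\big).$$

Hence $c\le p_z\le C$ and $p_{z,z'}\le C|z-z'|^{-k/2}$.

Let $\ell_t(dz)$ be the measure $\mathbf 1\{|X(z)|\le t\}\,dz$ divided by the volume of the $k$-ball of radius $t$.

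**Proposition 3.1** *As $t\downarrow0$, the measures $\ell_t$ converge weakly in probability to a finite measure $\ell$ carried by $\mathcal Z$, called the local time of $X$ at zero. For bounded Borel $\psi$ with sufficiently small support and bounded measurable $\varphi$,*

$$\mathbb E[\ell(\psi)e^{\mathrm i\mathbb G\varphi}]=\int\psi(z)\,p_z\,\mathbb E[e^{\mathrm i\mathbb G\varphi}\mid X(z)=0]\,dz,\qquad\mathbb E\,\ell(\psi)^2=\iint\psi(z)\psi(z')\,p_{z,z'}\,dz\,dz'.\tag{3.11}$$

**Proof.** For continuous $\psi$, dominated convergence shows that $\mathbb E[\ell_t(\psi)\ell_{t'}(\psi)]$ tends to the double integral as $t,t'\downarrow0$. Thus $\ell_t(\psi)$ converges in $L^2$, and (3.11) holds for the limit. A partition of unity and a countable dense family of test functions produce $\ell$. It is carried by $\mathcal Z$ because $X$ is continuous. A monotone class argument extends (3.11) to Borel functions. ∎

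These moments show only that $\ell\ne0$ with positive probability. We need the following stronger fact.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, almost surely $\operatorname{supp}\ell=\mathcal Z$, and $\mathcal Z$ has Hausdorff dimension $k/2$.*

**Proof.** *Step 1: an independent level.* Work in a chart of $M$ with coordinate $s$ in a small ball about $0\in\mathbb R^k$. Up to an invertible matrix factor, $X(s)=\mathbb Gw_s$ with $w_s=\nabla_s\mathscr L(\theta(s),\xi)$. By (2.4), the matrix

$$\Gamma(s)=\operatorname{Cov}(X(s),X(0))\operatorname{Cov}(X(0))^{-1}$$

is Lipschitz in $s$, and it is invertible near $0$. Put $\tilde w_s=\Gamma(s)^{-1}w_s-w_0$ and $V(s)=\mathbb G\tilde w_s$. Then $V$ is independent of $X(0)$, and

$$X(s)=\Gamma(s)\big(V(s)+X(0)\big).\tag{3.12}$$

The functions $\tilde w_s$ are bounded, and $\mathbb E|\tilde w_s-\tilde w_{s'}|\le C|s-s'|$.

*Step 2: increments at different scales.* Let $\gamma(s,\xi)=\lambda_1(s)(\eta_1(s)-G(z(s),\xi))$. On the surface $\{\gamma(0,\cdot)=0\}$, the map $\xi\mapsto(\gamma,\nabla_s\gamma)$ has rank $k+1$. Choose a point of this surface that has positive density, lies on no other kink surface, and has $\nabla_s\gamma\ne0$. After a linear change of chart, this gradient is a unit vector $e$. For a small ball $\Omega$ about the point and a small enough chart, we have on $\Omega$:

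- $|\nabla_s\gamma-e|\le1/100$;
- $w_s-\mathbf 1\{\gamma>0\}\nabla_s\gamma$ is uniformly Lipschitz in $s$;
- the law of $(\gamma,\nabla_s\gamma)$, restricted to $\xi\in\Omega$, has density at least $c$ on a fixed ball about $(0,e)$.

Fix $s^*$ and a large integer $j$. For $j<i\le2j$, put $r_i=2^{-i}$ and $B_i=B(s^*+r_ie,r_i/10)$. By the first property, for each $\xi\in\Omega$ the function $\gamma(\cdot,\xi)$ has zeros in at most one $B_i$.

Take $s_i\ne s_i'$ in $B_i$ and put $h_i=|s_i-s_i'|$. On $\Omega$,

$$\tilde w_{s_i}-\tilde w_{s_i'}=\Gamma(s_i)^{-1}\nabla_s\gamma(s_i)\big(\mathbf 1\{\gamma(s_i)>0\}-\mathbf 1\{\gamma(s_i')>0\}\big)+O(h_i).$$

The leading terms have disjoint supports for different $i$. Given $\nabla_s\gamma(s_i)=d$, a sign change occurs whenever $\gamma(s_i)$ lies in a certain interval of length at least $|d^T(s_i-s_i')|-Ch_i^2$. By the third property, the $i$th leading term has second moment matrix at least $ch_iI$. The means of the increments are $O(h_i)$. Therefore

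$$\operatorname{Var}\sum_ih_i^{-1/2}\alpha_i^T\big(V(s_i)-V(s_i')\big)\ge\Big(c-C\sum_ih_i\Big)\sum_i|\alpha_i|^2\ge\frac c2\sum_i|\alpha_i|^2 .$$

The joint density of the $j$ increments is thus at most $C^j\prod_ih_i^{-k/2}$.

Let $\varrho_B$ be the density of the image under $V$ of Lebesgue measure on $B$. By Plancherel's theorem,

$$\|\varrho_B\|_2^2=\lim_{t\downarrow0}\iint_{B\times B}\phi_t(V(s)-V(s'))\,ds\,ds'$$

for Gaussian kernels $\phi_t$, and finiteness of the limit implies that $\varrho_B$ exists. The density bound and Fatou's lemma show that these densities exist a.s. They also show that $\mathcal E_i=r_i^{-3k/2}\|\varrho_{B_i}\|_2^2$ satisfies

$$\mathbb E\prod_i\mathcal E_i\le C^j.\tag{3.13}$$

Let $\mathcal O_i=r_i^{-1/2}\operatorname{diam}V(B(s^*,2r_i))$. Chaining gives $\mathbb E\mathcal O_i^2\le C$. By the bounds at the end of Step 1, increments in the $i$th and $l$th of these balls, divided by $\sqrt{r_i}$ and $\sqrt{r_l}$, have covariance at most $C2^{-|i-l|/2}$. Hence $(\sum_i\mathcal O_i^2)^{1/2}$ is a supremum of Gaussian variables with variances at most $C$, and its mean is at most $C\sqrt j$. Gaussian concentration gives, for large $K$,

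$$P\Big(\sum_i\mathcal O_i^2>Kj\Big)\le e^{-cKj}.\tag{3.14}$$

*Step 3: the support.* Let $s^*$ range over a $4^{-j}$-net of a smaller chart ball. The net has $O(4^{kj})$ points. For $K$ large, (3.13), (3.14) and the Borel–Cantelli lemma show that a.s., for all large $j$ and all net points,

$$\prod_i\mathcal E_i\le K^j\quad\text{and}\quad\sum_i\mathcal O_i^2\le Kj.$$

By the arithmetic–geometric mean inequality, some $i\in(j,2j]$ then satisfies $\mathcal E_i\mathcal O_i^k\le K^{1+k/2}$.

Let $O$ be an open ball in the smaller chart, and let $s\in O$ be arbitrary. Choose the net point nearest to $s$ and such an index $i$, and put $\rho=\mathcal O_i\sqrt{r_i}$. For large $j$ we have $B_i\subset O$, and $V(B_i)$ lies within distance $\rho$ of $V(s)$. The Cauchy–Schwarz inequality gives

$$\operatorname{vol}\{\varrho_{B_i}>0\}\ge\operatorname{vol}(B_i)^2/\|\varrho_{B_i}\|_2^2\ge cK^{-1-k/2}\rho^k .$$

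Now $\varrho_O\ge\varrho_{B_i}$, and $0<\rho\to0$ as $j\to\infty$. So $V(s)$ is not a density point of $\{\varrho_O=0\}$. This holds for every $s\in O$, and Lebesgue's density theorem shows that $\varrho_O>0$ a.e. on $V(O)$.

The level $-X(0)$ is independent of $V$ and has a density. Thus, a.s. on the event that $X$ vanishes somewhere in $O$, this level is a Lebesgue point of $\varrho_O$ with positive value. By (3.12), $\liminf_t\ell_t(O)>0$, and so $\ell(\overline O)>0$. Letting $O$ run through a countable base proves that $\operatorname{supp}\ell=\mathcal Z$. In particular, $\ell\ne0$ a.s.

*Step 4: the dimension.* For $\beta<k/2$, the bound on $p_{z,z'}$ and (3.11) show that $\ell$ has finite $\beta$-energy a.s. Hence $\dim\mathcal Z\ge k/2$. Conversely, fix $\beta<1/2$. For small $r$, a grid cube of side $r$ that meets $\mathcal Z$ has $|X|\le r^\beta$ at its center. The expected number of centers with this property is $O(r^{-k+k\beta})$. Letting $\beta\uparrow1/2$ gives $\dim\mathcal Z\le k/2$. ∎

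## 4 Local analysis of the SAA problem

For $\theta\in\Theta$, let $\Pi_N(\theta)$ be the following family of point processes. For each $j$ it contains the points

$$(s_i,d_i)=\big(N(G^i(z)-\eta_j),\nabla G^i(z)\big),$$

and for each $j\in J$ it contains the points $u_i=N(Y^i-\eta_j)$. For $z\in M$, let $\Pi(z)$ consist of independent Poisson processes with the corresponding intensities $g_j\,ds\otimes\pi_j$ and $y_j\,du$.

Let $d\sigma$ be Lebesgue measure times counting measure on $\mathbb R^{n+m}\times\mathbb Z^J$. For $\vartheta$ normal to $\mathcal M$ at $\theta(z)$, put

$$\theta_N=\theta(z)+\vartheta/\sqrt N,\qquad v=-R'(\theta(z))\vartheta .$$

Let $\mathsf p$ be the density of $\mathbb GW(\theta(z))$.

**Lemma 4.1** *For bounded measurable $\varphi$, the law of $(S_N(\theta_N),\Pi_N(\theta_N),\mathbb G_N\varphi)$, multiplied by $N^{D/2}$, converges to*

$$\mathsf p(v)\,d\sigma\otimes\operatorname{Law}(\Pi(z))\otimes\operatorname{Law}\big(\mathbb G\varphi\mid\mathbb GW(\theta(z))=v\big)$$

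*against bounded continuous functions that vanish for large $|\sigma|$. For close points $z\ne z'$ and a.e. $(\vartheta,\vartheta')$, the same holds for the pair of points, with the factor $N^D$, the joint density $\mathsf p(v,v')$, and independent $\Pi(z),\Pi(z')$.*

**Proof.** Let $\phi\ge0$ be a continuous compactly supported test function for the point processes. Write $\Pi_N(\phi)=\sum_i\phi_N(\xi^i)$, assume $\mathbb E\varphi=0$, and set

$$\Phi_N(\omega)=\mathbb E\exp\big(\mathrm i\omega^TW(\theta_N)+\mathrm i\varphi/\sqrt N-\phi_N\big).$$

A sample lies within $O(1/N)$ of a kink surface with probability $O(1/N)$. By transversality, it lies that near to two of them with probability $O(N^{-2})$. Since $\sqrt NR(\theta_N)\to-v$, Taylor expansion gives

$$\Phi_N(\omega/\sqrt N)^N\to\mathbb Ee^{-\Pi(z)(\phi)}\;\mathbb E\exp\big(\mathrm i\omega^T(\mathbb GW(\theta(z))-v)+\mathrm i\mathbb G\varphi\big).$$

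Near zero, $|\Phi_N(\omega)|\le1-c|\omega|^2+C/N$, by the symmetrization used in Lemma 2.1. On compact subsets of $\mathbb R^{n+m}\times[-\pi,\pi]^J$ that exclude zero, $|\Phi_N|$ is eventually bounded away from $1$ by Lemma 2.2(i). Fourier inversion and dominated convergence now give the asserted limit for the test function

$$\Psi(\sigma)e^{-\Pi(\phi)}e^{\mathrm i\mathbb G\varphi}$$

whenever $\Psi$ is continuous and integrable with compactly supported Fourier transform.

Let $\Psi_0>0$ be the product of $(\sin^2t+\sin^2\sqrt2t)/t^2$ over the real coordinates and $2^{-|t|}$ over the integer coordinates. All functions $\Psi_0(\sigma)e^{\mathrm i\omega^T\sigma}$ are admissible. So the measures weighted by $\Psi_0$ have convergent Fourier–Laplace functionals, and they converge weakly. Dividing by $\Psi_0$ proves the claim.

For two points the proof is the same, provided that the windows for $Y$ are eventually disjoint. This holds when $\vartheta_j^\eta\ne\vartheta_j'^\eta$ for all $j\in J$. The latter is true a.e., because no $\eta$-axis is tangent to $\mathcal M$. ∎

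**Lemma 4.2** *For counts of type (B) or (C$_i$), there are Borel functions $\kappa_L\ge0$ on $M$ such that, in the setting of Lemma 4.1,*

$$N^{D/2}\,\mathbb E[\chi_N^L(\theta_N)e^{\mathrm i\mathbb G_N\varphi}]\to\kappa_L(z)\,\mathsf p(v)\,\mathbb E[e^{\mathrm i\mathbb G\varphi}\mid\mathbb GW(\theta(z))=v],$$

$$N^D\,\mathbb E[\chi_N^L(\theta_N)\chi_N^L(\theta_N')]\to\kappa_L(z)\kappa_L(z')\,\mathsf p(v,v').$$

*For types (B) and (C$_0$), we have $\liminf_{L\to\infty}\kappa_L(z)>0$ for every $z\in M$.*

**Proof.** At $\theta(z)$, let $A=\mathbb E[\nabla_z^2H-\sum_j\lambda_j\mathbf 1\{G<\eta_j\}\nabla_z^2G]$, and let $Q$ have columns $\nabla_zf(z,\eta_j)$. Their sample versions at $\theta_N$ are within any fixed distance of $A$ and $Q$, except on an exponentially unlikely event.

Perturb the $z$- and $\lambda$-components of $\theta_N$ by $x/N$ and $\nu/N$, with $x,\nu$ bounded. Suppose that the sample versions of $A,Q$ converge and that $(S_N(\theta_N),\Pi_N(\theta_N))\to(\sigma,\Pi)$. Only finitely many points can enter the windows, so there are finitely many patterns. For each pattern, multiply the block equations by $N$. The system (2.7)–(2.8) then converges in $C^1$ on bounded sets to the affine system

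$$\begin{gathered}\sigma^z+Ax+Q\nu=\sum_j\lambda_j\Big(\sum_i\big(\mathbf 1\{i\in\mathcal A_j\}-\mathbf 1\{s_i<0\}\big)d_i+\sum_l\tau_{jl}\sum_{i\in\mathcal B_{jl}}d_i\Big),\\ \sigma^\lambda+Q^Tx=0,\qquad\sum_{i\in\mathcal B_{jl}}(s_i+d_i^Tx)=u_{jl}.\end{gathered}\tag{4.15}$$

The inner sums use the $j$th point process. The number $u_{jl}$ is the sum of the points $u_i$ belonging to the block, or zero if $j\notin J$.

Write $\tilde s_i$ for the rescaled position of $G^i$ at the perturbed decision, so that $\tilde s_i=s_i+d_i^Tx$ in the limit. The slope of $Nf_N$ at the rescaled threshold $t$ is

$$\sigma_j^\eta+\sum_i\big(\mathbf 1\{\tilde s_i<t\}-\mathbf 1\{s_i<0\}\big)-\sum_i\big(\mathbf 1\{u_i<t\}-\mathbf 1\{u_i<0\}\big).$$

A solution is counted only if it realizes its pattern, satisfies the inequalities on $\tau$, and is anchored in the cube. Fix $\sigma^\eta$ and the signs of the $s_i$. These requirements then form a finite Boolean combination of linear inequalities in $(x,\nu,\tau,\tilde s,u)$, which is the same for finite $N$ as in the limit.

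Given the numbers of points and the marks $d_i$, the distribution of $(\sigma^z,\sigma^\lambda,s,u)$ is absolutely continuous. If the matrix of (4.15) is singular, then a.e. the system has no solution, because the blocks are disjoint and nonempty. Nearby systems then have no solution in the bounded region either.

If the matrix is nonsingular, then $(\sigma^z,\sigma^\lambda,s,u)\mapsto(x,\nu,\tau,\tilde s,u)$ is an affine bijection onto the subspace defined by the block equations. Hence a.e. the solution avoids the relative boundary of the set described by the requirements. By the inverse function theorem, its existence, uniqueness, admissibility and index all persist for large $N$.

Thus, for a.e. $(\sigma,\Pi)$, the count $\chi_N^L(\theta_N)$ eventually equals a number $\chi^L(\sigma,\Pi)$ determined by (4.15). Lemma 4.1 and the extended continuous mapping theorem give both limits, with

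$$\kappa_L(z)=\int\mathbb E\chi^L(\sigma,\Pi(z))\,d\sigma.$$

The first limit also shows that $\kappa_L$ is Borel.

For positivity, consider patterns with $n_1=n-m$ singleton blocks and $n_j=0$ for $j>1$. Since $\pi_1$ has a density, a.e. choice of marks for these blocks completes the columns of $Q$ to a basis of $\mathbb R^n$. Then (4.15) is nonsingular and the index is $0$.

Apply Mecke's formula [11, Chapter 4] to the $n-m$ block points. Change variables from their positions and $(\sigma^z,\sigma^\lambda)$ to $(x,\nu,\tau)$; the Jacobian is nonzero. For fixed $x$, the remaining points $s_i+d_i^Tx$ again form Poisson processes of rates $g_j$. For each $j\in J$, require that:

- $(0,1)$ contains none of the remaining points, and contains exactly $n_j+2$ points $u_i$, of which the middle $n_j$ are matched with the blocks;
- moving away from $(0,1)$ in either direction, the remaining points never outnumber the points $u_i$.

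This event has positive probability because $y_j>g_j$. Exactly one integer $\sigma_j^\eta$ makes the slope vanish between the extreme points $u_i$ in $(0,1)$. The slope is then positive everywhere to their left and negative everywhere to their right, so the pattern is realized for every large $L$. Integrate over $(x,\nu)$ in the unit cube and over the admissible $\tau$. This shows that $\liminf_L\chi^L\ge1$ on a set of positive measure, and Fatou's lemma completes the proof. ∎

The limits in Lemma 4.2 concern fixed distinct points. The next estimate controls pairs that approach each other at any rate.

**Lemma 4.3** *Let $\mathcal P_N(\theta,\theta')=P(|S_N(\theta)|\le L,\ |S_N(\theta')|\le L)$, with $L$ fixed. For $0<t\le\delta_1$,*

$$N^{2D-k}\iint_{\theta,\theta'\in\Theta,\ |\theta-\theta'|\le t}\mathcal P_N\,d\theta\,d\theta'\le C_L\big(t^{k/2}+N^{-k/2}\big).$$

*The close pairs with $|z-z'|<c_1|\theta-\theta'|$ contribute only $O(N^{-k/2})$.*

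**Proof.** Put $r=|\theta-\theta'|$. First consider pairs with $r\le1/N$ or $|z-z'|<c_1r$. If both residuals are at most $L$, then (2.6) and (2.9) force $r\le C_L\Lambda_N(\theta)/N$. By (2.5),

$$\int_\Theta(1+\sqrt N|R(\theta)|)^{-D}\,d\theta\le CN^{-(D-k)/2}.\tag{4.16}$$

Lemma 2.3 therefore bounds the contribution of these pairs by

$$C_LN^{2D-k}N^{-D}N^{-D/2}N^{-(D-k)/2}=C_LN^{-k/2}.$$

For the other pairs, apply Lemma 2.1 to $(W(\theta),W(\theta')-W(\theta))$ and use Lemma 2.2(ii). With $\bar\Delta=R(\theta')-R(\theta)$ and $\rho=1+r\sqrt N$, we get

$$\mathcal P_N\le\frac{C_L}{N^{D/2}(Nr)^{(D-m)/2}\rho^m}\exp\Big(-c\sqrt N|R(\theta)|-c\sqrt{\tfrac Nr}\,|(\bar\Delta^z,\bar\Delta^\eta)|-c\tfrac N\rho|\bar\Delta^\lambda|\Big).\tag{4.17}$$

By Assumption 2.2(a), (c), the tube $\Theta$ is covered by finitely many $C^1$ coordinate systems of the following kind. Each consists of the $m$ components of $R^\lambda$, another $D-m-k$ components of $R$, and $k$ linear functions. For $\delta_1$ small, every close pair lies in one of them.

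In these coordinates, the last two exponential factors in (4.17) have integral at most

$$Cr^k(r/N)^{(D-m-k)/2}(\rho/N)^m$$

over a dyadic shell $|\theta'-\theta|\asymp r$. The shell therefore contributes at most

$$C_L\,r^{k/2}N^{-3D/2+k/2}e^{-c\sqrt N|R(\theta)|}$$

to $\int\mathcal P_N\,d\theta'$. Integrate over $\theta$ using (4.16), and sum over dyadic $r\le t$. ∎

## 5 Convergence of stationary points

For a continuous function $\psi$ of the decision, put

$$\mathcal L_N(\psi)=N^{D-k/2}\int_\Theta\psi(z)\chi_N(\theta)\,d\theta .$$

**Proposition 5.1** *For each count of type (B) or (C$_i$), there is a bounded Borel function $\mathsf c\ge0$ on $M$ such that $\mathcal L_N(\psi)\Rightarrow\ell(\mathsf c\psi)$. The convergence holds jointly with $\mathbb G_NW\Rightarrow\mathbb GW$, and jointly for countably many test functions and types. For types (B) and (C$_0$), $\mathsf c>0$ everywhere.*

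**Proof.** Since the asserted limits are functions of $\mathbb GW$, it suffices to treat one type and one test function. By a partition of unity we may assume that $\psi$ has small support. Let $\mathcal L_N^L$ be defined with $\chi_N^L$ in place of $\chi_N$.

Use the coordinates $\theta=\theta(z)+\vartheta/\sqrt N$. The volume element is $N^{-(D-k)/2}\,dz\,d\vartheta$ times a bounded factor that tends to a positive continuous function of $z$. By (3.10), the map $\vartheta\mapsto v$ is a linear bijection onto $\ker P_z$. Integrating the density of $\mathbb GW(\theta(z))$ over $\ker P_z$ gives the density of $X(z)$ at zero, up to a Jacobian that depends only on $P_z$. Let $\mathsf j(z)>0$ be the product of these continuous Jacobian factors, and put $\mathsf c_L=\mathsf j\kappa_L$. This function is bounded by Lemma 2.3.

Lemma 4.2, with domination from Lemma 2.3, and (3.11) give

$$\mathbb E[\mathcal L_N^L(\psi)e^{\mathrm i\mathbb G_N\varphi}]\to\mathbb E[\ell(\mathsf c_L\psi)e^{\mathrm i\mathbb G\varphi}].\tag{5.18}$$

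For the second moment, discard the pairs with $|\theta-\theta'|\le t$ or $|z-z'|<c_1|\theta-\theta'|$. By Lemma 4.3 they contribute $O(t^{k/2})+o(1)$. On the remaining pairs, (4.17) provides domination and Lemma 4.2 provides the limit. Letting $t\downarrow0$ yields

$$\mathbb E\,\mathcal L_N^L(\psi)^2\to\mathbb E\,\ell(\mathsf c_L\psi)^2.\tag{5.19}$$

Let $(\mathcal L,\mathbb GW)$ be a subsequential limit of $(\mathcal L_N^L(\psi),\mathbb G_NW)$. In (5.18), let $\varphi$ run through the finite linear combinations of components of the $W(\theta)$. By uniform integrability, $\mathbb E[\mathcal L\mid\mathbb GW]=\ell(\mathsf c_L\psi)$. By (5.19), $\mathbb E\mathcal L^2\le\mathbb E\,\ell(\mathsf c_L\psi)^2$. Hence $\mathcal L=\ell(\mathsf c_L\psi)$ a.s.

It remains to remove the truncation. On $E_N$, for $d(\theta,\mathcal M)\le\delta'/2$, Lemma 2.4 gives

$$|\chi_N-\chi_N^L|\le2L^{-1}\bar\Lambda^2\mathbf 1\{|S_N(\theta)|\le\bar\Lambda\}.$$

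The other values of $\theta$ are handled by Lemma 2.3 with a larger exponent, and $P(E_N^c)$ is exponentially small. So, uniformly on $\Theta$,

$$\mathbb E|\chi_N-\chi_N^L|\le\big(C/L+o(1)\big)N^{-D/2}(1+\sqrt N|R(\theta)|)^{-D}.$$

By (4.16), $\limsup_N\mathbb E|\mathcal L_N(\psi)-\mathcal L_N^L(\psi)|\le C/L$. Taking $\vartheta=0$ and $\varphi=0$ in Lemma 4.2, the same bound gives $|\kappa_L-\kappa_{L'}|\le C/L+C/L'$. Thus $\mathsf c_L$ converges uniformly to a bounded Borel function $\mathsf c$, and the convergence follows. Positivity follows from Lemma 4.2. ∎

Let $\mathcal Z_N$ be the set of stationary points of (1.2) in $\mathcal U$. Let $\mathcal Z_N^{\min}$ consist of those that are strict local minimizers.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold for a compact manifold $M\subset\operatorname{int}Z_0$ of dimension $k\ge1$, and let $\mathcal U$ be a sufficiently thin tube around $M$.*

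*(i) Both $\mathcal Z_N$ and $\mathcal Z_N^{\min}$ are nonempty with probability tending to one, and*

$$(\mathcal Z_N,\mathcal Z_N^{\min})\Rightarrow(\mathcal Z,\mathcal Z)$$

*in the Hausdorff distance. Here $\mathcal Z$ is the critical set of the Gaussian field $\zeta$ on $M$, and it a.s. has Hausdorff dimension $k/2$.*

*(ii) For every $\alpha>0$ there is $K$ such that, for all large $N$, with probability at least $1-\alpha$, the set $\mathcal Z_N^{\min}$ has at least $N^{k/2}/K$ points and $\mathcal Z_N$ is covered by $KN^{k/2}$ balls of radius $1/N$.*

*(iii) Suppose also that $G$ and $H$ are polynomials in $z$ of bounded degree. Let $\mathcal Z_N^i$ be the set of nondegenerate points of $\mathcal Z_N$ of index $i$. There are deterministic bounded Borel functions $\mathsf c_i\ge0$, with $\mathsf c_0>0$, such that jointly in $i$ and in the weak topology,*

$$N^{-k/2}\sum_{z\in\mathcal Z_N^i}\delta_z\ \Rightarrow\ \mathsf c_i(z)\,\ell(dz).$$

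**Proof.** Each anchor lies in the cube at $\theta$ for a set of $\theta$ of volume $N^{-D}$. We use this fact in all three parts.

Part (i). Apply the tail bound of Lemma 2.3 on a grid of mesh $1/N$. By Lemma 2.4, the supremum of $|S_N(\hat\theta)|/\sqrt N$ over all anchors tends to zero in probability.

For each ball $O$ of a countable base of $\mathbb R^n$, choose a continuous $\psi_O$ that is positive on $O$ and zero elsewhere. Apply Proposition 5.1 for type (B). By the almost sure representation theorem [19, Theorem 1.10.4], we may assume that all these convergences hold a.s., together with $\mathbb G_NW\to\mathbb GW$ and $\mathbf 1_{E_N}\to1$.

For any sequence of anchors,

$$\sqrt NR(\hat\theta_N)=-\mathbb GW(\hat\theta_N)+o(1).$$

By (2.5), $\hat\theta_N=\theta(z_N)+\vartheta_N/\sqrt N$ with $z_N\in M$ and $\vartheta_N$ bounded. The left side is then $R'(\theta(z_N))\vartheta_N+o(1)$. Applying $P_{z_N}$ and (3.10) gives $X(z_N)\to0$. So every cluster point of the sets $\mathcal Z_N$ lies in $\mathcal Z$.

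Conversely, suppose that $O$ meets $\mathcal Z$. Theorem 3.1 and $\mathsf c>0$ give $\ell(\mathsf c\psi_O)>0$. Hence $\mathcal L_N(\psi_O)>0$ for large $N$, and $\mathcal Z_N^{\min}$ has a point within $C/N$ of $O$. Since $\mathcal Z$ is compact and nonempty, both sets converge to it. Its dimension is given by Theorem 3.1.

Part (ii). For type (B), we have $\#\mathcal Z_N^{\min}\ge N^{k/2}\mathcal L_N(1)$, and the limit $\ell(\mathsf c)$ of $\mathcal L_N(1)$ is a.s. positive. For type (A), Lemmas 2.3 and 2.4 and (4.16) give $\mathbb E\mathcal L_N(1)\le C$. On $E_N$, a maximal $1/N$-separated subset of $\mathcal Z_N$ has at most $CN^{k/2}\mathcal L_N(1)$ points. The balls of radius $1/N$ about them cover $\mathcal Z_N$.

Part (iii). For type (C$_i$), on $E_N$, uniform continuity of $\psi$ gives

$$N^{-k/2}\sum_{z\in\mathcal Z_N^i}\psi(z)=\mathcal L_N(\psi)+o(1)\,\mathcal L_N(1).$$

Proposition 5.1 completes the proof. ∎

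Along a single growing sample the behavior is different. The inclusion of [17, Theorem 3.1] turns out to be sharp on $M$, even for strict local minimizers.

**Corollary 5.1** *Under Assumptions 2.1 and 2.2, for each fixed $z\in M$ the distance $d(z,\mathcal Z_N)$ converges in distribution to an a.s. positive random variable. Nevertheless, with probability one, every point of $M$ is a cluster point of strict local minimizers of the SAA problems.*

**Proof.** The first claim follows from Theorem 5.1(i), because $P(X(z)=0)=0$. If an open ball $O$ meets $M$, then $\mathbb E\ell(O)>0$, and so $\liminf_NP(\mathcal Z_N^{\min}\cap O\ne\emptyset)>0$. The event that this intersection is nonempty for infinitely many $N$ thus has positive probability. It is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. Now let $O$ run through a countable base. ∎

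**Example 5.1** Let $n\ge3$, $z=(x,w)\in\mathbb R^{n-1}\times\mathbb R$ and $[a,b]=[-\frac12,\frac12]$. Let $\xi=(U,V,Y)$ have independent parts with continuous compactly supported densities, chosen as follows:

- $V\in\mathbb R^n$ has mean $(0,\dots,0,1)$ and identity covariance;
- $U$ is symmetric, with density $1/4$ on $[-1,1]$;
- $Y$ is symmetric, with density $1/2$ on $[a,b]$, and $\mathbb E|Y|=\mathbb E|U|$.

Let $Z_0$ be a ball about the origin on which $|z^TV|\le1/2$ a.s., and put

$$G=U+z^TV,\qquad H=z^TV-\beta|x|^2-w^2.$$

Direct integration gives

$$f(z,\eta)=-\frac w2+\frac{(\eta-w)^2+|z|^2}8-\frac{\eta^2}4 .$$

The maximum over $\eta$ is attained at $\eta=-w$ and equals $(|x|^2+3w^2-4w)/8$. On the constraint boundary, the objective is $(1-4\beta)w-(1-3\beta)w^2$.

For $\beta$ slightly below $1/4$, the objective is therefore *maximized* over the boundary on the sphere

$$M=\{w=w^*,\ |x|^2=4w^*-3w^{*2}\}\subset\operatorname{int}Z_0,\qquad w^*=\frac{1-4\beta}{2(1-3\beta)}.$$

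Every point of $M$ is stationary with multiplier $8\beta\,\delta_{-w^*}$, and none is a local minimizer. The kernel of $R'$ is given by $\dot\lambda=\dot\eta=\dot w=0$ and $x^T\dot x=0$. Both assumptions hold, with $k=n-2$.

By Theorem 5.1, the number of nondegenerate strict local minimizers of (1.2) near $M$, divided by $N^{(n-2)/2}$, converges in distribution to an a.s. positive and finite limit. These minimizers converge in distribution to a set of dimension $(n-2)/2$ among the worst points of the true constraint boundary.

## 6 Concluding remarks

Under our assumptions, one large sample selects from a $k$-dimensional stationary manifold a random subset of half that dimension. The sample problem has strict local minimizers near every point of this subset, whatever the true curvature across the manifold. An exact second order certificate for (1.2) therefore does not distinguish a true manifold of minimizers from one of saddle points. The theorem concerns the existence and number of these minimizers, and does not say how often a particular algorithm finds them.

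We have defined the weights $\mathsf c_i$ through the Poisson model (4.15), but have not evaluated them. The theorem does not cover isolated stationary points, singular stationary sets, stationary points on the boundary of $Z_0$, or whole intervals of active thresholds in the true problem.
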